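# POLYTOPES ON WHICH THE LAGRANGIAN FUNCTION IS MONOTONE FOR EVERY INTERIOR POINT TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear and convex quadratic programming over a polytope with nonempty interior, we determine when the Lagrangian function is monotone along the trajectory of every barrier and quasibarrier function. A given LP-problem has this property under all scalings of its constraints exactly when none of its basic solutions, feasible or not, has a value below the optimum. When the constraints and the Hessian are fixed and the linear term varies, the problems with this property are built from series-parallel networks and products of simplices without obtuse angles. For linear objectives we also find the exact condition under which a $C^2$ transformation function with positive second derivative gives monotonicity in all facet descriptions of a given polytope. In particular, absence of redundant constraints does not guarantee monotonicity. This answers a question of Hamala and Halická.

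*Key words and phrases.* Lagrangian function, barrier function, quasibarrier function, basic solution, series-parallel network.

## 1. Introduction

A parametric interior point method produces a lower bound on the optimal value, namely the value of the Lagrangian function on its trajectory. Hamala and Halická [11] discovered that this bound may get worse as the parameter decreases. They also found that this never happens for an LP-problem over a simplex or a parallelepiped, whatever transformation function is used. In this paper we find all polytopes with this property, for linear as well as convex quadratic objectives. For the remaining polytopes and linear objectives we determine which transformation functions can still be used.

We study the problem

$$\text{Min}\ \{f(x)=\tfrac12x^\top Hx+c^\top x \mid g_i(x)=a_i^\top x-b_i\ge0\quad(i=1,\dots,m)\},\tag{1}$$

where $x\in\mathbb R^n$, $n\ge1$, and $H$ is symmetric positive semidefinite. Throughout, the feasible set $P$ is bounded and $K^0=\{x\mid g(x)>0\}$ is nonempty. Hence the matrix $A$ with rows $a_i^\top$ has rank $n$. Moreover $g(x)\ne0$ for every $x$, since otherwise $P$ would be a cone. The optimal value is denoted by $f^*$.

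A *transformation function* is a $C^1$ function $\Gamma:(0,\infty)\to\mathbb R$ such that

(A) $\Gamma'(\xi)\to0$ as $\xi\to\infty$,

(B) $\Gamma'(\xi)\to-\infty$ as $\xi\to0_+$,

(C) $\Gamma'$ is strictly increasing.

We call it *smooth* if $\Gamma\in C^2$ and $\Gamma''>0$. As in [11], we put $\Pi=-1/\Gamma'$.

For $r>0$ the strictly convex function $f(x)+r\sum_i\Gamma[g_i(x)]$ has a unique minimum point $x(r)\in K^0$ (see [11, Section 1] for existence). This point is characterized by

$$Hx(r)+c=A^\top u(r),\qquad u_i(r)=-r\,\Gamma'[g_i(x(r))]>0.\tag{2}$$

The Lagrangian function along the trajectory is

$$L(r)=f(x(r))-u(r)^\top g(x(r))\le f^*.$$

We say that $L$ is *monotone* if it is nonincreasing in $r$. By *scaling* the constraints we mean multiplying each $g_i$ by a positive constant. A *basic solution* is a point, feasible or not, at which $n$ constraints with linearly independent $a_i$ hold with equality.

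## 2. Problem Formulation and Review of Results

Monotonicity for the logarithmic barrier is due to Megiddo [13] in linear programming and to Den Hertog, Roos and Terlaky [5] in convex programming. The latter authors also treated inverse barriers for LP-problems [6]. Hamala and Halická [11] proved monotonicity in convex programming for all $\Pi(\xi)=\xi^h$, $h>0$. They showed that it fails for $\Pi(\xi)=e^\xi-1$ in an example with a redundant constraint, and asked whether irredundant constraints would restore it. For an arbitrary smooth $\Gamma$ they proved monotonicity on simplices and parallelepipeds, and announced it for products of simplices [11, Theorem 3 and Remark 4]. We know of no later enlargement of this class. So we ask: **For which problems (1) is $L$ monotone for every transformation function?**

**The first result** (Section 4) concerns a single LP-problem. Monotonicity holds for all $\Gamma$ and all scalings exactly when no basic solution has a value below $f^*$. In that case the error $f^*-L(r)$ decreases at least in proportion to $r$.

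**The second result** (Section 5) classifies the systems of constraints and the matrices $H$ for which $L$ is monotone for all $c$ and all $\Gamma$. For irredundant constraints its two extreme cases are these:

a) If $H=0$, we get the polytopes obtained from points by products and joins. The pyramid over a parallelogram is the first of them not covered by [11]. All polygons other than triangles and parallelograms are excluded, so the question of [11] has a negative answer.

b) If $H$ is positive definite, we get the products of simplices having no obtuse dihedral angle in the metric $H$.

**The third result** (Section 6) attaches a number $\nu(P)\ge0$ to each polytope and a number $\omega(\Gamma)\in[1,\infty]$ to each smooth $\Gamma$. Monotonicity holds for all linear objectives and all facet descriptions of $P$ if and only if $\nu(P)(\omega(\Gamma)-1)\le1$. For LP-problems in such descriptions, the two positive results of [11] fall under the cases $\omega=1$ and $\nu=0$.

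Some of our tools are known. Lemma 1a) goes back to Jacobi (see [1]). Lemma 4 rests on theorems of Zaslavsky [15] and Brylawski [2]. It was recently obtained by the same route, for the load equations of congestion games, by Chen, Wang and Yu [3, Theorem 4.1]. They combine it with Jacobi's formula to study Braess's paradox, much as we do when $H=0$. The independence of current directions from resistances in series-parallel networks is due to Duffin [7]. A projection condition resembling condition (c) of Theorem 2 appears, for a different monotonicity problem, in [10].

## 3. The Increment of $L(r)$

For $x\in\mathbb R^n$ and a vector of weights $w>0$, let $y(x,w)$ be the unique minimum point of

$$\Phi(y)=\sum_{i=1}^m w_i\,g_i(y)^2+(y-x)^\top H(y-x).$$

With $W=\operatorname{diag}(w)$, it is determined by

$$A^\top Wg(y)=H(x-y).\tag{3}$$

A *flat* is a nonempty set $F=\{x\mid g_i(x)=0,\ i\in I\}$. It is *regular* if $d^\top Hd>0$ for every $d\neq0$ parallel to $F$. In that case $\pi_F(x)$ denotes the unique $y\in F$ minimizing $(y-x)^\top H(y-x)$. The map $\pi_F$ is affine. Basic solutions are always regular flats, and for $H=0$ they are the only ones.

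**Lemma 1.** *a) If $H=0$, then $y(x,w)$ is a convex combination of basic solutions.*

*b) Let $F=\{x\mid g_i(x)=0,\ i\in I\}$ be a regular flat. Put $w_i=\tau$ for $i\in I$ and $w_i=1/\tau$ otherwise. Then $y(x,w)\to\pi_F(x)$ as $\tau\to\infty$.*

*Proof.* a) Apply Cramer's rule and the Cauchy–Binet formula to $A^\top WAy=A^\top Wb$. This gives

$$y=\frac{\sum_B\lambda_By_B}{\sum_B\lambda_B},\qquad \lambda_B=(\det A_B)^2\prod_{i\in B}w_i,$$

where $A_B$ runs over the nonsingular $n\times n$ submatrices of $A$ and $y_B=A_B^{-1}b_B$.

b) Write $p=\pi_F(x)$ and $y_\tau=y(x,w)$. Then

$$\Phi(y_\tau)\le\Phi(p)=(p-x)^\top H(p-x)+O(1/\tau).$$

For $\tau\ge1$ the function $\Phi$ dominates $\sum_{i\in I}g_i(y)^2+(y-x)^\top H(y-x)$, whose Hessian is positive definite by regularity. So $y_\tau$ is bounded. Every limit point lies in $F$ and is at least as close to $x$ as $p$, and therefore equals $p$. □

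**Lemma 2.** *Let $\Gamma$ be any transformation function, $0<r_2<r_1$ and $\bar x=\frac12(x(r_1)+x(r_2))$. Then there is $w>0$ such that*

$$L(r_2)-L(r_1)=\Big(1-\frac{r_2}{r_1}\Big)\,u(r_1)^\top g\big(y(\bar x,w)\big).\tag{4}$$

*If $\Gamma$ is smooth, then $L\in C^1$ and*

$$-rL'(r)=u(r)^\top g\big(y(x(r),w)\big),\qquad w_i=r\,\Gamma''[g_i(x(r))].\tag{5}$$

*Proof.* Write $x^k=x(r_k)$, $u^k=u(r_k)$, $\theta=r_2/r_1$, $\delta x=x^2-x^1$, $\delta u=u^2-u^1$ and $\bar u=\frac12(u^1+u^2)$. Let $w_i$ be $r_2$ times the slope of the chord of $\Gamma'$ between $g_i(x^1)$ and $g_i(x^2)$. It is positive by (C). If the two points coincide, any positive $w_i$ will do. From (2) we obtain

$$H\,\delta x=A^\top\delta u,\qquad \delta u+WA\,\delta x=-(1-\theta)u^1.\tag{6}$$

Since $f$ is quadratic, $f(x^2)-f(x^1)=\bar u^\top A\,\delta x$. Also

$$(u^2)^\top g(x^2)-(u^1)^\top g(x^1)=\bar u^\top A\,\delta x+\delta u^\top g(\bar x).$$

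Thus $L(r_2)-L(r_1)=-\delta u^\top g(\bar x)$. For $y=y(\bar x,w)$, the relations (6) and (3) give

$$\delta u^\top g(\bar x)=\delta u^\top g(y)+\delta x^\top H(\bar x-y)=(\delta u+WA\,\delta x)^\top g(y)=-(1-\theta)(u^1)^\top g(y).$$

This proves (4).

For smooth $\Gamma$ the trajectory is $C^1$ by the implicit function theorem. Use the tangent slope when the two points coincide, divide (4) by $r_1-r_2$, and let $r_2\to r_1$. This gives (5). □

The next lemma supplies the counterexamples of Sections 4 and 5. They are small perturbations of the logarithmic barrier.

**Lemma 3.** *Let $x\in K^0$ and $r>0$ satisfy $Hx+c=r\sum_ia_i/g_i(x)$. Let $w>0$ be such that $w_i=w_j$ whenever $g_i(x)=g_j(x)$. Then there is a smooth $\Gamma$ for which $x(r)=x$ and*

$$L'(r)=-\sum_{i=1}^m\frac{g_i(y(x,w))}{g_i(x)}.$$

*Proof.* Surround the distinct values among the $g_i(x)$ by small disjoint intervals centred at them. Choose a positive continuous function $\psi$ with the following properties:

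- $\psi(\xi)=\xi^{-2}$ outside the intervals;
- $\psi(g_i(x))=w_i/r$ for all $i$;
- the integral of $\psi(\xi)-\xi^{-2}$ over each half of each interval is zero.

Put $\Gamma'(\xi)=-\int_\xi^\infty\psi$. Then $\Gamma'(\xi)=-1/\xi$ outside the intervals and at their centres. So $\Gamma$ is a smooth transformation function, and (2) holds at $x$ with $u_i=r/g_i(x)$. The assertion follows from (5). □

## 4. Monotonicity of $L(r)$ for a Given LP-Problem

Let $H=0$, and let $\hat f$ be the least value of $c^\top y$ over all basic solutions $y$. Clearly $\hat f\le f^*$, and neither number is affected by scaling.

**Theorem 1.** *a) For every transformation function and all $0<r_2<r_1$,*

$$\hat f-L(r_2)\le\frac{r_2}{r_1}\big(\hat f-L(r_1)\big).\tag{7}$$

*In particular, if $\hat f=f^*$, then $L$ is strictly decreasing and $(f^*-L(r))/r$ is nondecreasing in $r$.*

*b) If $\hat f<f^*$, then $L$ fails to be monotone for some smooth $\Gamma$ and some scaling of the constraints. The scaling factors can be taken arbitrarily close to $1$.*

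*Proof.* In the linear case (2) gives, for every $y\in\mathbb R^n$,

$$u(r)^\top g(y)=c^\top y-L(r).\tag{8}$$

a) By Lemma 1a), the point $y$ in (4) satisfies $c^\top y\ge\hat f$. Hence

$$L(r_2)-L(r_1)\ge(1-r_2/r_1)\big(\hat f-L(r_1)\big),$$

which is (7). Taking an optimal $y$ in (8) shows that $f^*-L(r)>0$. So the last assertion follows from (7).

b) Let $y_B$ be a basic solution with value $\hat f$, and fix $0<r<(f^*-\hat f)/m$. Let $x$ be the point with parameter $r$ on the trajectory of the logarithmic barrier. There $L(r)=c^\top x-mr>\hat f$, so (8) yields

$$\sum_i g_i(y_B)/g_i(x)<0.$$

Scaling changes neither $x$ nor this sum. A scaling arbitrarily close to $1$ makes the numbers $g_i(x)$ pairwise distinct. By Lemma 1b), the sum stays negative when $y_B$ is replaced by $y(x,w)$ for a suitable $w$. Lemma 3 now gives $L'(r)>0$. □

**Remark 1.** In the counterexample of [11, Section 4] we have $c<0$, and the optimal solution is $\ln20$. The redundant constraint creates the basic solution $\frac13\ln22000>\ln 20$, so $\hat f<f^*$. By Theorem 1, the failure depends on the position of this basic solution. Such a basic solution can also be created by facets alone.

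## 5. Monotonicity of $L(r)$ for All $c$ and All $\Gamma$

A *series-parallel network* is either a single arc from a source to a sink, or a composition of two smaller such networks. A *series* composition identifies the sink of the first with the source of the second. A *parallel* composition identifies the two sources and the two sinks. These networks have no directed cycles.

A *unit flow* is a real vector on the arcs, with entries of any sign, which is conserved at the inner nodes and has net outflow $1$ at the source. We say that the constraints *represent* a network $N$ with arcs $1,\dots,m$ if, after a suitable scaling, $g$ maps $\mathbb R^n$ onto the set of unit flows of $N$. This map is injective, and $P$ corresponds to the nonnegative unit flows.

We include a proof of the following lemma (cf. [3]) because we need it for arbitrary systems of constraints.

**Lemma 4.** *If all basic solutions are feasible, then the constraints represent a series-parallel network.*

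*Proof.* We use induction on $m$, admitting also $n=0$. In that case the $g_i$ are positive constants and represent a directed path.

Let $n\ge1$, so that $m\ge2$. Let $M$ be the matroid of linear dependence of the affine functions $g_0\equiv1,g_1,\dots,g_m$. We use three classical facts.

- The number of bounded regions into which the hyperplanes $g_i=0$ divide $\mathbb R^n$ equals Crapo's invariant $\beta(M)$ [15].
- A matroid with at least two elements has $\beta=1$ if and only if it is the cycle matroid of a 2-connected series-parallel graph [2].
- Deleting an edge from such a graph leaves the underlying graph of a series-parallel network whose terminals are the ends of that edge [7, 8].

The closure of a bounded region is a convex hull of basic solutions, and so lies in $P$. Hence $K^0$ is the only bounded region, and $\beta(M)=1$. Delete the edge $0$ from the corresponding graph. In the construction of the remaining network, two single edges $i,j\ne0$ are composed at some stage. Therefore $\{i,j\}$ is a circuit or a cocircuit of $M$.

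If it is a circuit, then $g_j$ is a multiple of $g_i$, with a positive factor since $K^0\neq\emptyset$. Delete $g_j$, apply the induction hypothesis, and subdivide the arc $i$ into two arcs $i,j$.

If it is a cocircuit, then some linear functional on the space of affine functions vanishes on all $g_k$, including $g_0$, except $g_i$ and $g_j$. So there is a vector $d$ with $a_k^\top d\ne0$ exactly for $k=i,j$. As $P$ is bounded, these two numbers have opposite signs. After scaling, $a_i^\top d=1=-a_j^\top d$.

The map $x\mapsto x+g_j(x)d$ projects $\mathbb R^n$ onto the hyperplane $E=\{g_j=0\}$. It replaces the value $g_i$ by $g_i+g_j$ and preserves $g_k$ for $k\ne i,j$. Thus the constraints $g_k$, $k\ne j$, restricted to $E$ have a strictly feasible point. Their feasible set is $P\cap E$, and their basic solutions are basic solutions of the original system. By induction they represent a series-parallel network. Motion along $d$ changes only the way in which $g_i+g_j$ is split. So replacing the arc $i$ by two parallel arcs $i,j$ gives the required network. □

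Suppose that a network $N$ is written as a series composition of $N_1,\dots,N_p$, where $p\ge1$. Suppose further that each $N_k$ is a parallel composition of $l_k\ge1$ series-parallel networks $N_{k1},\dots,N_{kl_k}$, which we call *branches*. If the constraints represent $N$, let $t_{kj}(x)$ be the total flow through $N_{kj}$. The affine map $t$ sends $P$ onto the product of simplices

$$\Delta=\Big\{t\ge0\ \Big|\ \sum_{j=1}^{l_k}t_{kj}=1\quad(k=1,\dots,p)\Big\}.$$

A polytope in a Euclidean space *has no obtuse angle* if the inner normals of any two distinct facets have a nonpositive scalar product.

**Theorem 2.** *Fix the constraints and the matrix $H$ in (1). The following are equivalent.*

*(a) For every $c$ and every transformation function, $L$ is strictly decreasing.*

*(b) For every $c$ and every smooth transformation function, $L$ is monotone.*

*(c) $\pi_F(P)\subseteq P$ for every regular flat $F$.*

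*(d) The constraints represent a series-parallel network with a decomposition into branches such that*

$$(x-x')^\top H(x-x')=\|t(x)-t(x')\|^2\qquad(x,x'\in\mathbb R^n),\tag{9}$$

*where $\|\cdot\|$ is a Euclidean norm on the vectors parallel to $\Delta$ in which $\Delta$ has no obtuse angle.*

*Proof.* The implication (a) ⇒ (b) is trivial.

**(b) ⇒ (c).** Suppose that (c) fails for $F$. By continuity, $y=\pi_F(x^0)\notin P$ for some $x^0\in K^0$. All points of the segment $[x^0,y]$ have the same projection $y$. Let $q$ be the last point of this segment in $P$. At least one constraint vanishes at $q$, and each such constraint is negative at $y$. Therefore the continuous function

$$\sigma(x)=\sum_i\frac{g_i(\pi_F(x))}{g_i(x)},\qquad x\in K^0,$$

tends to $-\infty$ as $x\to q$ along $[x^0,q)$.

Let $I$ index all constraints vanishing identically on $F$. For $i\in I$ and $j\notin I$, the affine functions $g_i$ and $g_j$ are different. So we can choose $x\in K^0$ with $\sigma(x)<0$ and $g_i(x)\ne g_j(x)$ for all such $i,j$. Put $c=\sum_ia_i/g_i(x)-Hx$. The weights of Lemma 1b) then satisfy the hypothesis of Lemma 3 with $r=1$. For large $\tau$ we obtain a smooth $\Gamma$ with $L'(1)>0$.

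**(c) ⇒ (d).** Applied to one-point flats, (c) says that all basic solutions are feasible. By Lemma 4 we may identify points of $\mathbb R^n$ with unit flows of a series-parallel network $N$. Decompose $N$ as far as possible in series, and then each $N_k$ as far as possible in parallel. Each branch is then a single arc, or else it is a series composition and belongs to an $N_k$ with $l_k\ge2$.

*Step 1: $H$ annihilates the circulations inside a branch.* These circulations are spanned by the signed incidence vectors $d$ of undirected cycles $C$ of the branch. A branch containing a cycle is a series composition, so $C$ contains at most one of its two terminals.

Let $v$ be the unit flow along a directed source–sink path which uses another branch of the same $N_k$. This path shares at most one node with $C$. Hence $C$ is the only cycle in their union, and the unit flows supported on the union form the flat $F=v+\mathbb Rd$. The vector $d$ has entries of both signs, and $v$ vanishes on $C$. So $F\cap P=\{v\}$.

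If $d^\top Hd>0$, then $F$ is regular and $\pi_F$ maps $K^0$ onto an open interval of $F$. This contradicts (c). Thus $d^\top Hd=0$, that is, $Hd=0$.

It follows that (9) defines a seminorm on the vectors parallel to $\Delta$. Each edge of $\Delta$ corresponds to moving flow between two branches of one $N_k$. If an edge has length zero, we regard the parallel composition of these two branches as one branch. The seminorm (9) remains well defined for the new map $t$. Repeating this, we may assume that every edge of $\Delta$ has positive length.

Now choose one directed path between the terminals of each branch, and set the flow on all other arcs to zero. This defines a face of $P$ which $t$ maps bijectively onto $\Delta$. The affine hulls of its faces are flats. Consequently (c) implies:

(∗) If the seminorm is nondegenerate on a face $D$ of $\Delta$, then the projection onto $\operatorname{aff}D$ maps $\Delta$ into $D$.

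*Step 2: the seminorm is a norm.* Suppose not. Take a face $D$ of least dimension on which it degenerates, and a vector $d\ne0$ of length zero parallel to $D$. Then $\dim D\ge2$, so $D$ has at least three facets. By minimality, the seminorm is nondegenerate on every facet $D'$ of $D$, and so $d$ is not parallel to $D'$.

The projection of $t\in D$ onto $\operatorname{aff}D'$ is the point where the line $t+\mathbb Rd$ meets $\operatorname{aff}D'$. For a generic $t$ in the relative interior of $D$, different facets give different points. By (∗), all these points lie on the relative boundary of $D$. But the line meets this boundary only twice, a contradiction.

*Step 3: there is no obtuse angle.* Let $\alpha,\beta$ range over the indices $kj$ with $l_k\ge2$. They label the facets $t_\alpha=0$ of $\Delta$. Let $h_\alpha$ be the gradient of $t_\alpha$ with respect to the Euclidean structure, and put $G_{\alpha\beta}=\langle h_\alpha,h_\beta\rangle$.

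For $\alpha\ne\beta$ choose $t\in\Delta$ with $t_\alpha=0$ and $t_\beta>0$. Its projection onto the hyperplane $t_\beta=0$ has $\alpha$-coordinate $-G_{\alpha\beta}t_\beta/G_{\beta\beta}$. By (∗), $G_{\alpha\beta}\le0$.

**(d) ⇒ (a).** We show that $y=y(x,w)\in P$ for all $x\in P$ and $w>0$. Then (a) follows from (4), because $u(r_1)>0$ and $g(y)\ne0$. Scaling only changes the weights, so we may assume that $g(y)$ is itself the flow.

In a series-parallel network, the unit flow $\varphi$ minimizing $\sum w_i\varphi_i^2$ is nonnegative, and the minimum $R$ is positive. This follows by induction. In series, the two optimal flows are concatenated. In parallel, they are used in the proportions $R''/(R'+R'')$ and $R'/(R'+R'')$, where $R',R''$ are the two minima.

By (9), the second term of $\Phi$ depends only on $t(y)$. Hence on each branch $g(y)$ equals $t_{kj}(y)$ times the optimal unit flow of that branch. Moreover, $t(y)$ minimizes

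$$\sum_{k,j}R_{kj}t_{kj}^2+\|t-t(x)\|^2$$

over $\operatorname{aff}\Delta$. It remains to prove that $t(y)\ge0$.

Coordinates with $l_k=1$ are equal to $1$. For the others, use the notation of Step 3 and put $v_\alpha=R_\alpha t_\alpha(y)$. Stationarity gives $t(y)-t(x)=-\sum_\beta v_\beta h_\beta$, that is,

$$Qv=(t_\alpha(x))_\alpha\ge0,\qquad Q=\operatorname{diag}(1/R_\alpha)+G.$$

The matrix $Q$ is positive definite and has nonpositive entries off the diagonal. Writing $v=v^+-v^-$ for the positive and negative parts, we get

$$0\le(v^-)^\top Qv\le-(v^-)^\top Qv^-.$$

Hence $v^-=0$. □

Recall that the *join* of two polytopes is the convex hull of copies of them placed in skew affine subspaces.

**Corollary 1.** *Suppose that there are no redundant constraints.*

*a) For $H=0$, the function $L$ is monotone for all $c$ and $\Gamma$ if and only if $P$ is affinely isomorphic to a polytope obtained from points by products and joins.*

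*b) For positive definite $H$, the function $L$ is monotone for all $c$ and $\Gamma$ if and only if $P$ is affinely isomorphic to a product of simplices and $a_i^\top H^{-1}a_j\le0$ for all $i\ne j$.*

*Proof.* a) Here (c) says that all basic solutions are feasible. Condition (d), with $p=l_1=1$, says that the constraints represent a series-parallel network. The polytope of nonnegative unit flows is a point for a single arc, a product for a series composition, and a join for a parallel composition. This proves necessity.

Conversely, a polytope of the stated kind is the flow polytope of a series-parallel network. By (d) ⇒ (c), the system $\varphi_i\ge0$ has only feasible basic solutions. The irredundant description is a scaled subsystem of it, so it satisfies (c) too.

b) If (d) holds, then $t$ is injective by (9), so $P$ with the metric $H$ is isometric to $\Delta$. The inner normals of $P$ in this metric are the vectors $H^{-1}a_i$, which gives the inequalities. Conversely, a product of simplices satisfying these inequalities fulfils (d), with single arcs as branches. □

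**Remark 2.** In the plane, Corollary 1a) gives triangles and parallelograms. In $\mathbb R^3$ it gives the affine images of the tetrahedron, the triangular prism, the cube and the square pyramid. The class also contains all treeplexes, the strategy polytopes of sequential games [12]. Indeed, their branching operation places a network in series with an arc.

In Corollary 1b), the inequalities already force $P$ to be a product of simplices, by a theorem of Coxeter [4]. Every product of simplices satisfies them for some $H$. So the class found in [11] consists of exactly those polytopes which admit a positive definite $H$ in Corollary 1b).

## 6. Monotonicity of $L(r)$ for a Given Polytope and a Given $\Gamma$

In this section $H=0$. A *facet description* of $P$ is a system (1) in which each $g_i=0$ defines a facet of $P$. Scaled and repeated constraints are allowed.

A *simplicial relation* is an identity $\sum_iz_ig_i\equiv1$ in which the vectors $a_i$ with $z_i\ne0$ form a minimal linearly dependent set. There are finitely many such relations. Put

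$$\mu_z(x)=\sum_{i:\,z_i<0}|z_i|\,g_i(x),\qquad \nu(P)=\max_z\ \max_{x\in P}\ \mu_z(x).$$

Scaling does not change the products $z_ig_i$. No simplicial relation involves two copies of the same facet inequality. So $\nu(P)$ is a finite number which depends only on $P$.

For a smooth $\Gamma$ define

$$\eta(\xi)=-\frac{\xi\,\Gamma''(\xi)}{\Gamma'(\xi)}=\frac{\xi\,\Pi'(\xi)}{\Pi(\xi)},\qquad \omega(\Gamma)=\frac{\sup\eta}{\inf\eta}\in[1,\infty].$$

**Theorem 3.** *Let $\Gamma$ be smooth. Then $L$ is monotone for every linear objective and every facet description of $P$ if and only if*

$$\nu(P)\,\big(\omega(\Gamma)-1\big)\le1,\tag{10}$$

*where $0\cdot\infty=0$. If (10) fails and $\Gamma$ is bounded from below or from above, then monotonicity fails already for a description without redundant constraints.*

*Proof.* Let $x=x(r)$, and let $w$ and $y$ be as in (5). Put $\eta_i=\eta(g_i(x))$ and $\zeta=Wg(y)$. Then $A^\top\zeta=0$ by (3), and $u_i/w_i=g_i(x)/\eta_i$. Hence

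$$-rL'(r)=\sum_iu_i\,g_i(y)=\sum_i\zeta_i\,\frac{g_i(x)}{\eta_i}.\tag{11}$$

*Sufficiency.* Every vector $\zeta$ of a linear subspace is a sum of nonzero vectors $z$ of minimal support in that subspace, each satisfying $z_i\zeta_i>0$ whenever $z_i\ne0$ [14]. Apply this to the null space of $A^\top$. For each summand $z$ the function $z^\top g$ is constant. Its value $z^\top g(y)=\sum_i z_i\zeta_i/w_i$ is positive. So $\zeta$ is a positive combination of simplicial relations.

For a simplicial relation $z$ with $\mu=\mu_z(x)$, the positive terms $z_ig_i(x)$ add up to $1+\mu$. Therefore

$$\sum_iz_i\frac{g_i(x)}{\eta_i}\ \ge\ \frac{1+\mu}{\max_i\eta_i}-\frac{\mu}{\min_i\eta_i}.$$

The right-hand side is nonnegative by (10). Thus (11) gives $L'(r)\le0$.

*Necessity.* Suppose that (10) fails, and start from an irredundant description. Choose a simplicial relation $z$, a point $x\in K^0$ and numbers $\xi_+,\xi_->0$ such that

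$$\mu_z(x)\Big(\frac{\eta(\xi_+)}{\eta(\xi_-)}-1\Big)>1.$$

Let $S$ be the support of $z$. Scale the constraints, and $z$ inversely, so that $g_i(x)=\xi_+$ when $z_i>0$ and $g_i(x)=\xi_-$ when $z_i<0$. Then

$$\sum_{i\in S}z_i\frac{g_i(x)}{\eta_i}=\frac{1+\mu_z(x)}{\eta(\xi_+)}-\frac{\mu_z(x)}{\eta(\xi_-)}<0.\tag{12}$$

Repeat each constraint in $S$ exactly $k$ times and put $r=1/k$. Choose $c$ by (2), so that $x(r)=x$. Add up the multipliers, and likewise the weights, belonging to copies of the same constraint. Formula (11) remains valid, and the resulting quantities have the following property:

(∗∗) For $i\in S$, the positive numbers $u_i,w_i$ are fixed. For $i\notin S$, they tend to $0$.

By Lemma 1a), $y$ stays bounded as $k\to\infty$. Hence $\zeta$ is bounded, and for $i\notin S$ both $\zeta_i$ and $u_ig_i(y)$ tend to $0$. Any limit point of $\zeta$ lies in the null space of $A^\top$ and is supported in $S$. So it equals $\lambda z$ for some $\lambda$. The identity

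$$1=\sum_{i\in S}z_ig_i(y)=\sum_{i\in S}z_i\zeta_i/w_i$$

gives $\lambda=\big(\sum_{i\in S}z_i^2/w_i\big)^{-1}>0$. By (11) and (12), $-rL'(r)$ has a negative limit. Thus $L'(r)>0$ for large $k$.

*Irredundant descriptions.* Let $\Gamma$ be bounded on one side. Instead of repeating constraints, take $r=1$ and replace $g_i$, for $i\notin S$, by $(\xi/g_i(x))\,g_i$. Again choose $c$ by (2). Expressed in terms of the original $g_i$, the multiplier and the weight of this constraint become

$$u_i=\frac{\xi\,|\Gamma'(\xi)|}{g_i(x)},\qquad w_i=\frac{\xi^2\,\Gamma''(\xi)}{g_i(x)^2}.$$

So (∗∗) holds along a sequence of values of $\xi$, and the same argument applies, provided that

$$\inf_{\xi>0}\big(\xi|\Gamma'(\xi)|+\xi^2\Gamma''(\xi)\big)=0.$$

The expression in parentheses is $\xi\chi'(\xi)$, where $\chi(\xi)=\xi\Gamma'(\xi)-2\Gamma(\xi)$. If its infimum were positive, $\chi$ would be unbounded both from above and from below. But if $\Gamma$ is bounded from below, then $\chi\le-2\Gamma$ is bounded from above. If $\Gamma$ is bounded from above, then convexity gives $\xi\Gamma'(\xi)\ge\Gamma(\xi)-\Gamma(0_+)$, and so $\chi\ge-2\Gamma(0_+)$. In both cases the infimum is zero. □

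**Corollary 2.** *The following are equivalent:*

*(i) $P$ is affinely isomorphic to a polytope obtained from points by products and joins;*

*(ii) $\nu(P)=0$;*

*(iii) for $\Pi(\xi)=e^\xi-1$, the function $L$ is monotone for every linear objective and every irredundant description of $P$.*

*Proof.* Corollary 1a) gives (i) ⇒ (iii). The function $\Gamma(\xi)=-\ln(1-e^{-\xi})$ is bounded from below. Its elasticity $\eta(\xi)=\xi/(1-e^{-\xi})$ is unbounded, so $\omega(\Gamma)=\infty$. Hence (iii) ⇒ (ii) by Theorem 3. If (ii) holds, then Theorem 3 gives condition (b) of Theorem 2, and (i) follows from Corollary 1a). □

Thus the function used in the counterexample of [11] fails, without any redundant constraint, on every polytope outside the class (i).

**Remark 3.** For $\varepsilon>0$ consider the trapezoid given by

$$g_1=x_1,\qquad g_2=1+\varepsilon x_2-x_1,\qquad g_3=x_2,\qquad g_4=1-x_2.$$

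Its simplicial relations are

$$g_3+g_4\equiv1,\qquad \frac{g_1+g_2+\varepsilon g_4}{1+\varepsilon}\equiv1,\qquad g_1+g_2-\varepsilon g_3\equiv1.$$

Hence $\nu=\varepsilon$, and (10) reads $\omega(\Gamma)\le1+1/\varepsilon$. For $\Pi(\xi)=\xi+\xi^3$ we have $\omega=3$, and $\Gamma$ is bounded from below. So this function gives a monotone $L$ for all linear objectives and all scalings of the four constraints exactly when $\varepsilon\le\frac12$.
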